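# Fixed Reset Windows Suffice for Analytic Latent World Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a world model trained on episodes of bounded length control a process over an arbitrarily long horizon $H$? We study classes with finitely many parameters, a finite observation alphabet, and trajectory probabilities that are analytic in the parameters. The true process lies in a known compact part of the class. Its latent state may be continuous and its dynamics nonlinear.

We prove that there are a window length $L$ and an exponent $k$ such that $N$ episodes of length $L$ give control loss $O(H\Lambda_H^kN^{-1/2})$ at every horizon. Here $\Lambda_H$ measures the sensitivity of the $H$-step law to the parameters. No identifiability, observability or mixing condition is needed. The sensitivity is polynomial in $H$ for non-explosive Gaussian latent dynamics that are uniformly analytic in the weights. It is also polynomial for analytic recurrent networks with bounded states and polynomially bounded gradients. For these networks, $L$ and $k$ do not depend on the weight bound.

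An exact minimax rate for a two-parameter network shows that the horizon exponent can be exponential in depth. A noiseless ReLU, unbounded weights or exploding gradients can each destroy the polynomial rate. The general constants are not explicit, and $L$ cannot always be computed.

## 1 Introduction

World models are trained on short episodes and then used to plan over long ones. The usual justification is the simulation lemma (Kearns and Singh, 2002), which needs accuracy at the states that the long episode visits. Short episodes may never reach those states, and errors in a latent state cannot be observed directly. It is therefore unclear what a small loss on short windows says about long-horizon control.

Anonymous (2026) answered this question for two hidden states with a uniform reset. From $N$ episodes of three observations, the minimax loss has order $\min\{H,H^{3/2}N^{-1/4},H^3N^{-1/2}\}$, with no conditioning assumption. That proof uses explicit moment identities. The same paper shows that three observations can fail for three states, and it leaves neural models open. A nonlinear model with a continuous state can have infinite Hankel rank, so linear algebra supplies no window for it.

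We show that the phenomenon extends to such models. The contributions are:

1. **A fixed-window law.** For every analytic class with a finite observation alphabet and a compact parameter set, the total-variation discrepancies between any two of its models satisfy
$$d_H\le C\Lambda_H^k\,d_L\qquad\text{for all }H. \tag{1}$$
With $p$ parameters, a fit to $2p+1$ short-window moments attains control loss $O(H\Lambda_H^kN^{-1/2})$.

2. **Polynomial horizon cost.** We bound $\Lambda_H$ for three model families, including noisy residual networks and recurrent state-space models. The bounds are polynomial under the growth conditions of Section 2.2 and Proposition 2.

3. **Converses.** For finite action sets and semialgebraic parameter sets, we characterize the number of windows needed to learn the $H$-step law, up to a polynomial. We also find the exact dependence on $N$, $L$ and $H$ for one neural class, and give counterexamples when hypotheses are dropped.

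The results are statistical. They assume independent resets and a correctly specified class, and their constants depend on that class.

## 2 Analytic latent-process interface

Let $\mathcal X$ be a finite observation alphabet and $\mathcal A$ any action set. Each observation carries a known reward in $[0,1]$. A word of length $t$ is $w=(x_0,a_0,\dots,a_{t-2},x_{t-1})$. A model $\theta$ assigns it the probability
$$P_w(\theta)=\mathbb P_\theta\big(X_0=x_0,\dots,X_{t-1}=x_{t-1}\mid do(a_0,\dots,a_{t-2})\big).$$
The reset law may depend on $\theta$.

A policy $\pi$ maps observable histories to actions. Randomized policies are mixtures of these and need no separate treatment. Let $W(\pi,H)$ be the finite set of length-$H$ words consistent with $\pi$. Let $V_\theta(\pi)$ be the expected sum of $H$ rewards, and let $V_\theta^*=\sup_\pi V_\theta(\pi)$. Define
$$d_H(\theta,\theta')=\sup_\pi\frac12\sum_{w\in W(\pi,H)}|P_w(\theta)-P_w(\theta')|.$$
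This is nondecreasing in $H$, and $|V_\theta(\pi)-V_{\theta'}(\pi)|\le Hd_H(\theta,\theta')$.

A learner receives $N\ge1$ freshly reset episodes of $L$ observations and outputs a policy $\hat\pi$. It may randomize and choose its training actions adaptively. The minimax risk is
$$R_\Theta(N,L,H)=\inf_{\text{learner}}\ \sup_{\theta\in\Theta}\ \mathbb E\big[V^*_\theta-V_\theta(\hat\pi)\big].$$

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The open complex polydisc of radius $r$ about $z$ is $D(z,r)$. Constants $c,C$ may change from line to line, and do not depend on $N$ or $H$.

### 2.1 Analytic classes and sensitivity

A class is **analytic** if every $P_w$ is real analytic on one open box $U\subseteq\mathbb R^p$, which may be unbounded. The parameter set $\Theta\subset U$ is compact and consists of legal models. Outside $\Theta$, the numbers $P_w(\theta)$ need not be probabilities.

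The class is **tame** if each $P_w$ is also definable in $\mathbb R_{\mathrm{an},\exp}$, the real field with the exponential and restricted analytic functions. Two cases matter here.

- Every analytic class becomes tame when $U$ is shrunk to a bounded box whose closure lies in $U$.
- A *smooth network* is a function built from weights and inputs using sums, products, exp, tanh, sigmoid, SiLU, softplus, softmax, and normalization $v/\sqrt{\epsilon+\|v\|^2}$ with fixed $\epsilon>0$. It is analytic and definable on the whole space.

The **sensitivity** $\Lambda_H$ is the least $\Lambda\ge1$ with the following property. For every $\theta\in\Theta$ and every $\pi$, the functions $P_w$, $w\in W(\pi,H)$, extend holomorphically to $D(\theta,1/\Lambda)$ and satisfy
$$\sum_{w\in W(\pi,H)}|P_w(\zeta)|\le3,\qquad \zeta\in D(\theta,1/\Lambda). \tag{2}$$
For finite $\mathcal A$, compactness makes $\Lambda_H$ finite. Sensitivity limits how fast predictions change with the parameters. It does not require that the parameters can be recovered from predictions.

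### 2.2 Three model families

Call a family of functions of $\theta$ *uniformly analytic* if every compact subset of $U$ has a complex neighborhood to which all members extend holomorphically with a common bound. A smooth network with inputs in a bounded set is an example. All kernels below are measurable.

**(a) Analytic kernels.** The laws of $(S_0,X_0)$, and of $(S_{t+1},X_{t+1})$ given $(S_t,A_t)$, have densities $q_\theta$ with respect to parameter-free measures. Every compact subset of $U$ has a complex neighborhood on which these densities are holomorphic and $\int|q_\zeta|$ is bounded, uniformly in $(S_t,A_t)$. This includes all POMDPs of a given finite size, with zero probabilities allowed.

**(b) Gaussian latent dynamics.** With independent standard Gaussian vectors $\xi_t\in\mathbb R^d$,
$$S_0=\xi_0,\qquad S_{t+1}=f_\theta(S_t,A_t)+\xi_{t+1},\qquad X_t\sim q_\theta(\cdot\mid S_t).$$
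The families $f_\theta(s,a)/(1+\|s\|)$ and $q_\theta(x\mid s)$ are uniformly analytic. The dynamics are non-explosive: $\|f_\theta(s,a)\|\le\|s\|+B$ for $\theta\in\Theta$. Neither contraction nor smoothness in $s$ is required. With bounded actions, two examples are:

- the residual update $s+\mathrm{net}_\theta(s/\sqrt{1+\|s\|^2},a)$, for any smooth network;
- the update $W\,\mathrm{ReLU}(s)+W'a+b$, with $\|W\|_{\rm op}\le1$ on $\Theta$.

**(c) Recurrent state-space models.** With a finite latent code $Z_t$,
$$(Z_t,X_t)\sim q_\theta(\cdot\mid h_t),\qquad h_{t+1}=f_\theta(h_t,Z_t,X_t,A_t).$$
The maps $h_0(\theta)$, $q_\theta$ and $f_\theta$ are smooth networks, and the actions form a bounded Euclidean set. For $\theta\in\Theta$, the states $h_t$ stay in one bounded set along all input sequences. Let $J_H\ge1$ bound the norm of every product of at most $H$ consecutive Jacobians $\partial f_\theta/\partial h$ along these sequences. This is the layout of Dreamer-type models with categorical latents (Hafner et al., 2023), here with discrete observations.

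## 3 Fixed-window law

**Theorem 1 (fixed-window law).** Consider a tame class on $U\subseteq\mathbb R^p$. There are integers $L,k$ and a map $\Psi:U\to\mathbb R^{2p+1}$ with the following properties. Each coordinate of $\Psi$ is a finite linear combination of probabilities of words of length at most $L$. For every compact legal $\Theta\subset U$, there is a $C$ such that, for all $\theta,\theta'\in\Theta$, all $N\ge1$ and all $H$ with $\Lambda_H<\infty$,
$$d_H(\theta,\theta')\le C\Lambda_H^k\,|\Psi(\theta)-\Psi(\theta')|, \tag{3}$$
$$R_\Theta(N,L,H)\le \min\{H,\ CH\Lambda_H^kN^{-1/2}\}. \tag{4}$$
In particular, (1) holds. The same conclusions hold for every analytic class if $L$, $k$ and $\Psi$ may depend on $\Theta$.

**Proposition 2 (sensitivity).** The three families are analytic. Their sensitivities are $O(H)$ in (a), $O(H^2)$ in (b), and $O(H^2J_H^2)$ in (c). Family (c) is tame on $\mathbb R^p$, so one window and one exponent $k$ serve all weight bounds.

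### 3.1 Reading the bound

Table 1 combines these results with Proposition 4 below. In each row, polynomially many episodes of one fixed length give any desired accuracy at any horizon.

*Table 1: Upper bounds on control loss. The exponent $k$ depends on the class.*

| Family | Uniformly on $\Theta$ | At almost every $\theta$ |
|---|---|---|
| Analytic kernels | $H^{k+1}N^{-1/2}$ | $H^2N^{-1/2}$ |
| Gaussian latent dynamics | $H^{2k+1}N^{-1/2}$ | $H^3N^{-1/2}$ |
| Recurrent, bounded $J_H$ | $H^{2k+1}N^{-1/2}$ | $H^3N^{-1/2}$ |

Some dependence on sensitivity is unavoidable. Let $\delta(H,\varepsilon)$ be the largest $\delta\le1$ such that $|\theta-\theta'|<\delta$ implies $d_H(\theta,\theta')\le\varepsilon$ on $\Theta$. Let $n(H,\varepsilon)$ be the least number of length-$L$ episodes from which some learner finds $\hat\theta\in\Theta$ with $d_H(\hat\theta,\theta)\le\varepsilon$, with probability at least $3/4$ for every $\theta\in\Theta$.

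**Theorem 3 (precision law).** Let the class be analytic, $\mathcal A$ finite, and $\Theta$ compact and semialgebraic. Take $L$ from Theorem 1. There are $c,C,\ell>0$ such that, for all $H\ge1$ and $\varepsilon>0$,
$$c\,\delta(H,2\varepsilon)^{-1}\le n(H,\varepsilon)\le C\,\delta(H,\varepsilon/2)^{-\ell}.$$

Thus the long-horizon law can be learned from polynomially many fixed windows exactly when inverse-polynomial precision in the parameters suffices to specify it.

**Proposition 4 (typical parameters).** In Theorem 1, for Lebesgue-almost every $\theta\in\Theta$, inequality (3) holds for all $\theta'\in\Theta$ with $k=1$ and a constant $C_\theta$. At such $\theta$, the learner of Section 3.3 has loss at most $C_\theta H\Lambda_HN^{-1/2}$.

### 3.2 Proof roadmap

Regard $g_w(\theta,\theta')=P_w(\theta)-P_w(\theta')$ as a function on pairs of models. Noetherianity suggests that finitely many $g_w$ generate all the others. The longest generating word then defines the window.

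The difficulty is to bound the multipliers. A length-$H$ test is controlled only on a polydisc of radius $1/\Lambda_H$, which shrinks as $H$ grows. Division by the generators also degenerates near singular pairs of models.

Lemma 8 handles both problems. Away from the degenerate set, division costs a fixed power of the inverse radius. Close to that set, we divide instead at a nearby point inside it. This recursion terminates, so the total cost is again a fixed power.

### 3.3 The learner

The proof gives words $w_1,\dots,w_m$ and a matrix $M$ such that $\Psi=M(P_{w_1},\dots,P_{w_m})^\top$. The learner has three stages.

1. In each episode, draw $j$ uniformly and play the actions of $w_j$. Record $m$ times column $j$ of $M$ if the observations match $w_j$, and record zero otherwise. Let $\hat\Psi$ be the average record.
2. Choose $\hat\theta\in\Theta$ to minimize $|\Psi(\hat\theta)-\hat\Psi|$.
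3. Output a policy within $N^{-1/2}$ of optimal for $\hat\theta$.

Only the last stage uses $H$. The guarantee also holds for other training protocols.

**Proposition 5 (other protocols).** Assume the setting of Theorem 1.

(i) Let $\mathcal A$ be finite. If $\hat\theta\in\Theta$ has population excess log loss $\varepsilon$ on length-$L$ episodes with uniform actions, then $d_H(\hat\theta,\theta)\le C\Lambda_H^k\sqrt\varepsilon$.

(ii) Let $\mathcal A$ be finite. Use uniform actions, and reset with probability $1/3$ after each observation. Least squares on the episode frequencies, followed by planning, attains the bound in (4). The episodes have mean length three, and the learner need not know $L$, $k$ or $\Psi$.

(iii) Suppose $\mathcal A$ lies in a connected open set $\Omega\subseteq\mathbb R^q$, and word probabilities are jointly analytic in $\theta\in U$ and actions in $\Omega$. Then $\Psi$ can be built using only actions from any prescribed open ball in $\mathcal A$. Deployment may use all of $\mathcal A$. Here $L$, $k$ and $C$ may depend on the ball.

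## 4 Why the window length still matters

A fixed window suffices, but it can be expensive. We measure the cost exactly on a *clock class*.

Let $\mathcal X=\mathcal A=\{-1,+1\}$, with reward $(1+X_t)/2$. The parameters are $(\tau,\rho)\in[0,1]\times[-1/2,1/2]$. Fix a decoder $\varphi:[0,1]\to[0,1]$, and put
$$s_0=0,\qquad s_{t+1}=(1-\tau)s_t+\tau,\qquad \mathbb E[X_t\mid\text{past}]=\rho A_0\varphi(s_t)\quad(t\ge1). \tag{5}$$
The first observation is a fair sign.

To store $A_0$, add coordinates $(u,v)$ that start at $(0,1)$ and update to $(u+va,0)$. When $\varphi$ is a smooth network, this places the class in family (c) with bounded $J_H$.

**Proposition 6 (exact window law).** Suppose $\varphi(s)\asymp s^m$ on $[0,1]$, with $m\ge1$. For $2\le L\le H$ and $N\ge1$,
$$R_\Theta(N,L,H)\asymp H\min\Big\{1,\ \frac{(H/L)^m}{\sqrt{NL}}\Big\},$$
with constants depending only on $\varphi$. A tanh decoder of width two and depth $D$ attains $m=3^D$.

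The horizon exponent can therefore be exponential in depth, with only two unknown parameters and three state coordinates. At the same large observation budget $NL$, short windows lose a factor of order $(H/L)^m$ against full episodes. This compares minimax risks over the whole clock class.

## 5 Boundary and related work

**Proposition 7 (boundaries).** Let $H\ge8$ and $L\ge2$, and modify the clock class as follows.

(i) *Nonanalytic decoder.* If $\varphi(s)=\mathrm{ReLU}(2s-1)$, the risk is at least $cH$ for all $N$ and all $L\le H/4$.

(ii) *Unbounded weights.* The same holds for $\varphi(s)=\mathrm{sigmoid}(\omega(2s-1))$, with a third parameter $\omega\in[0,\infty)$.

(iii) *Exploding gradients.* If $s_0=\tau$, $s_{t+1}=\tanh(2s_t)$ and $\varphi(s)=s$, the risk is at least $cH$ whenever $N\le c\,4^{-L}(3/2)^H$.

(iv) *Noncomputability.* No algorithm computes a window satisfying (1) from a program describing a one-parameter class of type (a).

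For finite-state models, exact agreement on short words implies agreement on all words (Paz, 1971). Standard finite-sample results for hidden Markov models and POMDPs add rank or revealing conditions (Hsu et al., 2012; Liu et al., 2022). For neural world models, Zhang et al. (2026) give identification bounds that depend on a spectral gap. You et al. (2026) propagate a one-step error bound that holds along the entire rollout.

Sontag (1979) used Noetherianity for finite-time observability of polynomial systems. Sontag (2002) showed that $2p+1$ noiseless experiments suffice for analytic differential equations. Our moment count is a stable version of that dimension argument.

On length generalization, Ahuja and Mansouri (2024) treat structurally restricted recurrent models and finite classes, among other cases. Izzo et al. (2025) give training lengths for shallow transformers that grow with the required accuracy. Yang et al. (2026) prove a noncomputability result for transformers, of which Proposition 7(iv) is an elementary analogue.

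The tools behind Lemma 8 are classical. Division with parameters follows Bierstone and Milman (1987), who build on the Grauert–Hironaka algorithm. Françoise and Yomdin (1997) use such division to bound late Taylor coefficients by early ones, with an exponential factor. On one fixed compact set, an estimate like Lemma 8 can also be extracted from the theorems of Frisch (1967) and Malgrange (1966). Our proof makes the generators and the exponent independent of the compact set. We know of no earlier fixed-window control bound for these nonlinear families that is polynomial in $H$, has rate $N^{-1/2}$, and needs no conditioning assumption.

## 6 Limitations

We give no explicit general bound on $L$, $k$ or $C$, and they may be very large. The exponent in (4) is not claimed to be optimal for a given class. Fitting and planning may be computationally hard. Continuous observations and misspecification are not treated.

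Family (b) has a fixed noise covariance. It does not cover a learned tanh layer applied directly to an unbounded state, because that layer is not uniformly analytic in its weights.

## 7 Conclusion

For an analytic class with compact parameters, a reset window of one fixed length carries enough information for control at every horizon. The price is a fixed power of the model's sensitivity. In the noisy and the stable recurrent families studied here, that price is polynomial in the horizon, although its degree can be exponential in network depth.

# Supplementary Material

## A Division on shrinking polydiscs

Let $V\subseteq\mathbb R^n$ be an open box. Let $\mathcal O$ be the ring of definable analytic functions on $V$. It is closed under differentiation.

Given $\mathcal G\subseteq\mathcal O$, call an analytic function $g$ on $V$ *subordinate* to $\mathcal G$ if, at every point and every order, its Taylor polynomial is a linear combination of those of members of $\mathcal G$. Every function in the linear span of $\mathcal G$ is subordinate. For finite $F$, write $|F(z)|=\max_{f\in F}|f(z)|$, with value zero if $F$ is empty.

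**Lemma 8.** For every $\mathcal G\subseteq\mathcal O$, there are a finite $F\subseteq\mathcal G$ and an integer $k$ with the following property. For every compact $K\subset V$, there is a $C_K$ such that
$$|g(z)|\le C_K\,r^{-k}|F(z)|$$
whenever $z\in K$, $0<r\le1$, and $g$ is subordinate to $\mathcal G$ and extends holomorphically to $D(z,r)$ with modulus at most one.

### A.1 Geometric preliminaries

We use two groups of published results.

- **O-minimality of $\mathbb R_{\mathrm{an},\exp}$** (van den Dries and Miller, 1994; 1996). Every definable set is a finite union of connected definable analytic submanifolds, called cells. In particular, definable subsets of $\mathbb R$ are finite unions of points and intervals. Dimension does not increase under definable maps or closure, and it is additive over fibers of constant dimension.
- **Łojasiewicz's inequality** (Bochnak and Risler, 1975). Let $h_1,h_2$ be continuous subanalytic functions on a compact subanalytic set, with $h_1^{-1}(0)\subseteq h_2^{-1}(0)$. Then $|h_1|\ge c|h_2|^\ell$ for some $c,\ell>0$. The infimum of the admissible $\ell$ is rational.

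They have two standard consequences.

**Fact 1.** *Every family in $\mathcal O$ has the same common zeros as a finite subfamily.*

We prove this inside each definable subset of $V$, by induction on its dimension. Split the subset into cells. On a cell, either every member vanishes identically, or some member has a zero set of smaller dimension. In the second case, keep that member and apply the induction hypothesis to its zero set.

It follows that descending chains of zero sets stabilize. Each zero set is cut out by one sum of squares and is a finite union of irreducible zero sets. For irreducible $Y$, the restrictions of $\mathcal O$ to $Y$ form an integral domain.

**Fact 2.** *For $h\in\mathcal O$, there is an integer $\ell\ge1$ such that, on every compact $K\subset V$,*
$$|h(z)|\ge c_K\min\{1,\operatorname{dist}(z,h^{-1}(0))\}^\ell\qquad\text{for some }c_K>0.$$

Exhaust $V$ by a semialgebraic family of closed boxes $K_R$. On each box, only a compact part of the zero set affects the exponent, so Łojasiewicz's inequality applies. The infimal exponent $\ell(R)$ is therefore rational. It is also a definable function of $R$, because real powers are definable. A definable set of rationals is finite, so we may choose $\ell>\sup_R\ell(R)$.

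### A.2 The induction

Call a zero set $Y$ *good* if there are a finite $F\subseteq\mathcal G$ and an integer $e\ge1$ with the following property. For every compact $K$, there is an $r_K\in(0,1/2]$ such that
$$\operatorname{dist}(z,Y)<r^e\quad\Longrightarrow\quad|g(z)|\le r^{-e}|F(z)| \tag{6}$$
for all $z\in K$, all $r\le r_K$, and all $g$ as in the lemma.

The empty set is good. Enlarging $F$ or $e$ preserves (6), so finite unions of good sets are good. If $V$ is good, the lemma follows with $k=e$ and $C_K=r_K^{-e}$, by using the radius $\min\{r,r_K\}$.

By Fact 1, it suffices to show that an irreducible $Y$ is good when all its proper zero subsets are good. Fix such a $Y$.

### A.3 Formal division along $Y$

Let $A=\mathcal O|_Y$, and let $\mathbb K$ be its fraction field. For $g\in\mathcal O$, put
$$\hat g=\sum_{\beta\in\mathbb N^n}\frac{\partial^\beta g|_Y}{\beta!}\,x^\beta\in A[[x]].$$
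Let $I\subseteq\mathbb K[[x]]$ be the ideal generated by the series $\hat g$ for $g\in\mathcal G$.

Fix rationally independent $\lambda_1,\dots,\lambda_n\in[1,2]$, and give $x^\beta$ the weight $\lambda\cdot\beta$. Distinct monomials have distinct weights, and only finitely many lie below any bound.

Let $\mathcal N$ be the set of lowest-weight exponents of the nonzero elements of $I$. It is stable under addition of $\mathbb N^n$. By Dickson's lemma, it is a finite union of sets $\alpha_i+\mathbb N^n$. Partition it into sets $\mathcal N_i\subseteq\alpha_i+\mathbb N^n$.

For each $i$, choose an element of $I$ with lowest term $x^{\alpha_i}$. It is a finite combination of the generators, with power-series multipliers. Deleting the terms of weight above $\lambda\cdot\alpha_i$ from these multipliers preserves its lowest term. After clearing denominators, we obtain a finite $F\subseteq\mathcal G$, a nonzero $\Delta\in A$, and polynomials $c_{i,f}\in A[x]$ such that
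$$b_i:=\sum_{f\in F}c_{i,f}\hat f=\Delta x^{\alpha_i}+t_i. \tag{7}$$
For some $\gamma>0$, every monomial of $t_i$ has weight at least $\lambda\cdot\alpha_i+\gamma$. If $I=0$, there are no $b_i$, and we take $\Delta=1$.

Define a linear operator on $A[1/\Delta][[x]]$, term by term, by
$$Tx^\beta=\begin{cases}\Delta^{-1}x^{\beta-\alpha_i}t_i,&\beta\in\mathcal N_i,\\0,&\beta\notin\mathcal N.\end{cases}$$
It raises weights by at least $\gamma$. Hence $u=\sum_{j\ge0}(-T)^j\hat g$ is well defined, and each coefficient of $u$ depends linearly on finitely many coefficients of $\hat g$. The identity $\hat g=(1+T)u$ reads
$$\hat g=\sum_iq_ib_i+\sum_{\beta\notin\mathcal N}u_\beta x^\beta,\qquad q_i=\Delta^{-1}\sum_{\beta\in\mathcal N_i}u_\beta x^{\beta-\alpha_i}. \tag{8}$$
For $g\in\mathcal G$, the remainder belongs to $I$ and has no exponent in $\mathcal N$. It is therefore zero.

Now evaluate all coefficients at a point $y\in Y$ with $\Delta(y)\ne0$, and mark this by a subscript $y$. Formula (8) becomes a decomposition of any real power series. The remainder vanishes for the Taylor series at $y$ of every member of $\mathcal G$. Each remainder coefficient is a linear functional of a finite Taylor polynomial, so the remainder also vanishes for every subordinate $g$.

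### A.4 Size of the quotients

For $0<s\le1$, use the submultiplicative norm
$$\Big\|\sum_\beta c_\beta x^\beta\Big\|_s=\sum_\beta|c_\beta|s^{\lambda\cdot\beta}.$$
Fix $K$ and a compact neighborhood $K'\subset V$ of $K$. Take $r_K$ small enough that the real points of $D(z,r_K)$ lie in $K'$ for all $z\in K$. The extension of $g$ then agrees with $g$ at all real points of $D(z,r)$.

The finitely many $f\in F$ extend holomorphically to a common neighborhood of $K'$. The coefficients of the $c_{i,f}$ are bounded on $Y\cap K'$. Thus, for some $s_0>0$, the norms $\|\hat f_y\|_{s_0}$ and $\|t_{i,y}\|_{s_0}$ are bounded on $Y\cap K'$. The weight gap gives, for $s\le s_0$,
$$\|t_{i,y}\|_s\le Bs^{\lambda\cdot\alpha_i+\gamma},\qquad \|T_y\|_s\le \frac{Bs^\gamma}{|\Delta(y)|}.$$
Here $s_0$ and $B$ depend on $K$, but not on $g$ or $r$.

Suppose that
$$s\le\min\{s_0,r/4\},\qquad Bs^\gamma\le|\Delta(y)|/2,\qquad|z-y|\le s^2. \tag{9}$$
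Then $y\in K'$ and $D(y,r/2)\subseteq D(z,r)$. Cauchy's estimate gives $\|\hat g_y\|_s\le2^n$. Since $\|T_y\|_s\le1/2$,
$$\|u_y\|_s\le2^{n+1},\qquad \|q_{i,y}\|_s\le\frac{2^{n+1}s^{-\lambda\cdot\alpha_i}}{|\Delta(y)|}.$$

At $x=z-y$ we have $|x_j|\le s^{\lambda_j}$, so (7) and (8) converge absolutely there. By (7), $|b_{i,y}(z-y)|$ is at most a constant times $|F(z)|$. Put $\mu=\max_i\lambda\cdot\alpha_i$, or $\mu=0$ if $I=0$. We conclude that
$$|g(z)|\le B's^{-\mu}|\Delta(y)|^{-1}|F(z)|, \tag{10}$$
where $B'$ does not depend on $g$, $z$, $y$, $r$ or $s$.

### A.5 Completing the induction

The set $Y'=\{y\in Y:\Delta(y)=0\}$ is a proper zero subset of $Y$. It is therefore good, with some $F'$ and $e'$. Let $h_Y\ge0$ cut out $Y$, and extend $\Delta$ to a member of $\mathcal O$. Let $\ell$ be the exponent from Fact 2 for $h_Y+\Delta^2$, whose zero set is $Y'$. Choose integers
$$\nu=\ell(e'+1),\qquad \sigma>\max\{1,\nu/\gamma\},\qquad e\ge\max\{e'+1,\ 2\sigma,\ \sigma\mu+\nu+1\}.$$
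None of them depends on $K$.

Let $z\in K$ and $y\in Y$ satisfy $|z-y|<r^e$. There are two cases.

- If $\operatorname{dist}(y,Y')<r^{e'+1}$, then $\operatorname{dist}(z,Y')<r^{e'}$. Inequality (6) for $Y'$ applies.
- Otherwise, Fact 2 gives $\Delta(y)^2\ge c_{K'}r^\nu$. Hence $|\Delta(y)|\ge r^\nu$ for small $r$. The choice $s=r^\sigma$ satisfies (9) for small $r$, and (10) gives $|g(z)|\le B'r^{-\sigma\mu-\nu}|F(z)|\le r^{-e}|F(z)|$.

All the smallness conditions on $r$ are uniform in $g$, $y$ and $z\in K$. Thus $Y$ is good with $F\cup F'$ and $e$. This proves Lemma 8. ∎

## B Upper bounds

### B.1 Proof of Theorem 1

An analytic class can be made tame by shrinking $U$ around $\Theta$, so we treat the tame case. Apply Lemma 8 on $U\times U$ to the functions $g_w(\theta,\theta')=P_w(\theta)-P_w(\theta')$. It selects words $w_1,\dots,w_m$, and we may assume $m\ge1$. Let $L$ be their maximum length, and put $\Phi=(P_{w_1},\dots,P_{w_m})$.

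Fix $\theta,\theta'\in\Theta$, a policy $\pi$, and an event $E\subseteq W(\pi,H)$. By (2), the function $\frac16\sum_{w\in E}g_w$ has modulus at most one on $D((\theta,\theta'),1/\Lambda_H)$. Apply the lemma, and take the supremum over $E$ and $\pi$:
$$d_H(\theta,\theta')\le C\Lambda_H^k|\Phi(\theta)-\Phi(\theta')|. \tag{11}$$

Next we reduce the number of moments. Let $\Sigma$ be the closure of the set of normalized nonzero differences $\Phi(\theta)-\Phi(\theta')$, for $\theta,\theta'\in U$. It is compact and definable, with dimension at most $2p$. Consider the pairs $(M,v)$ with $M\in\mathbb R^{(2p+1)\times m}$, $v\in\Sigma$ and $Mv=0$. They form a set of dimension at most
$$2p+(2p+1)(m-1)<(2p+1)m.$$
So some $M$ vanishes nowhere on $\Sigma$. By compactness, $\Psi=M\Phi$ satisfies
$$|\Phi(\theta)-\Phi(\theta')|\le C|\Psi(\theta)-\Psi(\theta')|\qquad\text{on }U\times U. \tag{12}$$
This proves (3). Since $|g_{w_j}|\le d_L$ on $\Theta\times\Theta$, inequality (11) also gives (1).

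The learner's records are independent, bounded and unbiased for $\Psi(\theta)$. Therefore
$$\mathbb E|\Psi(\hat\theta)-\Psi(\theta)|\le2\,\mathbb E|\hat\Psi-\Psi(\theta)|\le CN^{-1/2}. \tag{13}$$
Its loss is at most $2Hd_H(\hat\theta,\theta)+N^{-1/2}$, and never exceeds $H$. This proves (4). ∎

We record one consequence for later use. Apply Lemma 8 at a single point, to a rescaled $g_w$ on a small enough polydisc. Together with (12), this shows that, throughout $U$,
$$\Psi(\theta)=\Psi(\theta')\quad\Longrightarrow\quad P_w(\theta)=P_w(\theta')\text{ for every }w. \tag{14}$$

### B.2 Proof of Proposition 5

(i) Excess log loss is the KL divergence between the logged laws. Pinsker's inequality gives $|g_w(\theta,\hat\theta)|\le|\mathcal A|^L\sqrt{\varepsilon/2}$ for words of length at most $L$. Apply (11).

(ii) An episode equals a given word $w$ of length $t$ with probability
$$Q_\theta(w)=\frac13\Big(\frac2{3|\mathcal A|}\Big)^{t-1}P_w(\theta).$$
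The empirical frequencies satisfy $\mathbb E\|\hat Q-Q_\theta\|_{\ell^2}^2\le1/N$. The map $\theta\mapsto Q_\theta$ is continuous in $\ell^2$ on $\Theta$, because its tails are uniformly small. So a least-squares fit exists, and $\mathbb E\|Q_{\hat\theta}-Q_\theta\|_{\ell^2}\le2N^{-1/2}$. Each coordinate of $\Phi$ is a fixed multiple of a coordinate of $Q$. Hence (13) holds, and the proof concludes as before.

(iii) Let $\mathcal G$ contain only the $g_w$ whose actions lie in the ball. Fix a point of $U\times U$, and a linear functional on Taylor polynomials of some order there that annihilates $\mathcal G$. For a fixed observation sequence, its value on $g_w$ is analytic in the actions of $w$. This function vanishes on an open set, so it vanishes identically. By finite-dimensional duality, every $g_w$ is subordinate to $\mathcal G$. Section B.1 now applies unchanged. ∎

## C Sensitivity bounds

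We prove Proposition 2. An integral of holomorphic functions is holomorphic if its absolute integral is locally bounded, since the sub-mean-value inequality supplies a local dominating function. Throughout, let $\theta\in\Theta$ and $|\zeta-\theta|\le\eta$, with $\eta$ small.

**(a)** Each $P_w$ is an integral of a finite product of the densities, so it is analytic. Cauchy's formula on the complex line through $\theta$ and $\zeta$ gives $\int|q_\zeta-q_\theta|\le C\eta$. Hence $\int|q_\zeta|\le1+C\eta$. Integrating backward along the policy tree gives
$$\sum_{w\in W(\pi,H)}|P_w(\zeta)|\le(1+C\eta)^H.$$
This is at most three for $\eta=c/H$.

**(b)** Write $P_w(\zeta)$ as an integral over latent paths, using the entire extension of the Gaussian density. For each $w$, change variables to $\xi_0=s_0$ and $\xi_{t+1}=s_{t+1}-f_\theta(s_t,a_t)$. This preserves Lebesgue measure.

Put $\Xi=H+\sum_{t<H}\|\xi_t\|$. Non-explosion gives $1+\|s_t\|\le C\Xi$. The shifts $v_t=f_\zeta(s_t,a_t)-f_\theta(s_t,a_t)$ therefore satisfy $\|v_t\|\le C\eta\Xi$. For $\eta\le1/H$, the ratio of the Gaussian path densities under $\zeta$ and $\theta$ has modulus at most
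$$\exp\sum_t\Big(\|v_t\|\|\xi_{t+1}\|+\tfrac12\|v_t\|^2\Big)\le\exp(C\eta\Xi^2).$$
This bound does not depend on $w$.

For fixed $\xi$, the state $s_t$ depends only on the earlier observations. Summing the moduli of the emission factors backward therefore gives at most $(1+C\eta)^H$. Also, $\Xi^2\le2H^2+2H\sum_t\|\xi_t\|^2$. With $\eta=c/H^2$, we obtain
$$\sum_w|P_w(\zeta)|\le(1+C\eta)^H\,\mathbb Ee^{C\eta\Xi^2}\le e^{3Cc}(1-4Cc/H)^{-dH/2}.$$
For small $c$, this is at most three for every $H$.

At an arbitrary $\theta\in U$, the drift still has linear growth. The same calculation, with constants that depend on the word length, bounds the absolute integral on a complex neighborhood of $\theta$. Thus every $P_w$ is analytic on $U$.

**(c)** Each $P_w$ is a finite sum of products of smooth networks, so the class is tame on $\mathbb R^p$. Fix a sequence of codes, observations and actions, and put $e_t=h_t(\zeta)-h_t(\theta)$.

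The networks extend holomorphically to a fixed neighborhood of their bounded real arguments. While $e_t$ is small, Taylor's theorem gives
$$e_0=O(\eta),\qquad e_{t+1}=\frac{\partial f_\theta}{\partial h}\,e_t+O(\eta+\|e_t\|^2).$$
Hence
$$\|e_t\|\le CJ_H\Big(\eta+\sum_{j<t}(\eta+\|e_j\|^2)\Big).$$
Take $\eta=c/(HJ_H)^2$ with $c$ small. Induction gives $\|e_t\|\le2CHJ_H\eta\le\sqrt\eta$ for $t<H$. This also keeps the trajectory inside the neighborhood.

Each conditional law then has $\ell^1$ norm at most $1+C'(\eta+\|e_t\|)\le1+1/H$. Summing backward bounds the left side of (2) by $(1+1/H)^H<3$. ∎

## D Precision and typical parameters

### D.1 Proof of Theorem 3

*Upper bound.* Let $\mathcal Z=\{(\theta_1,\theta_2)\in\Theta^2:\Psi(\theta_1)=\Psi(\theta_2)\}$. Łojasiewicz's inequality on $\Theta^2$ gives
$$\operatorname{dist}((\hat\theta,\theta),\mathcal Z)^{\ell_0}\le C|\Psi(\hat\theta)-\Psi(\theta)|.$$
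Put $\delta=\delta(H,\varepsilon/2)$. By (13) and Markov's inequality, $N\ge C\delta^{-2\ell_0}$ makes this distance less than $\delta$ with probability at least $3/4$. Let $(\theta_1,\theta_2)$ be a nearest point of $\mathcal Z$. By (14),
$$d_H(\hat\theta,\theta)\le d_H(\hat\theta,\theta_1)+d_H(\theta_2,\theta)\le\varepsilon.$$

*Lower bound.* Put $\delta=\delta(H,2\varepsilon)$, which is positive by uniform continuity. If $\delta=1$, the bound follows from $N\ge1$. Otherwise, there are $\theta,\theta'\in\Theta$ with $|\theta-\theta'|\le2\delta$ and $d_H(\theta,\theta')>2\varepsilon$.

There are finitely many words of length $L$, so $d_L(\theta,\theta')\le C\delta$. Couple the two training runs one episode at a time, with shared learner randomness. Their total variation distance is at most $CN\delta$. The two success events are disjoint, so this distance is at least $1/2$. Thus $N\ge c/\delta$. ∎

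### D.2 Proof of Proposition 4

Let $j$ be the maximum rank of the Jacobian of $\Psi$ on $U$. If $j=0$, all models agree by (14). Otherwise, the set $B_0$ where the rank is less than $j$ is Lebesgue-null, by analyticity. The Sard–Federer theorem (Federer, 1969, 3.4.3) says that a smooth map sends its points of rank less than $j$ to a set of zero $j$-dimensional Hausdorff measure. By the constant-rank theorem and Fubini's theorem, $\Psi^{-1}(\Psi(B_0))$ is therefore Lebesgue-null.

Fix $\theta\in\Theta$ outside this set, and let $\Gamma=\Psi^{-1}(\Psi(\theta))$. Near every point of $\Gamma$, the constant-rank theorem gives
$$\operatorname{dist}(\theta',\Gamma)\le C_\theta|\Psi(\theta')-\Psi(\theta)|.$$
Finitely many such neighborhoods cover $\Gamma\cap\Theta$. On the rest of $\Theta$, the moment difference is bounded below. So the inequality holds for all $\theta'\in\Theta$.

Let $\theta_1\in\Gamma$, and let $G=\sum_{w\in E}P_w$ with $E\subseteq W(\pi,H)$. By (14), $G(\theta_1)=G(\theta)$. If $|\theta_1-\theta'|<1/\Lambda_H$, then (2) and the Schwarz lemma centered at $\theta'$ give
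$$|G(\theta)-G(\theta')|\le6\Lambda_H|\theta_1-\theta'|.$$
Otherwise, the same bound holds because its left side is at most one. Take the infimum over $\theta_1$ and the supremum over $E$ and $\pi$. This proves (3) with $k=1$, and (13) gives the loss bound. ∎

## E Lower bounds

### E.1 A two-point bound

In every clock class, only the first action affects the return. Choosing the wrong sign costs
$$G=|\rho|\sum_{t=1}^{H-1}\varphi(s_t).$$

Compare $\rho$ with $-\rho$, keeping the other parameters fixed. The action probabilities are common to the two models, and all observation probabilities lie in $[1/4,3/4]$. By the chain rule, the adaptive training laws satisfy
$$\mathrm{KL}\le CN\rho^2\sum_{t=1}^{L-1}\varphi(s_t)^2. \tag{15}$$
If the right side is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. The first deployment observation carries no information. The first action is therefore wrong with average probability at least $1/4$, and the risk is at least $G/4$.

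### E.2 Proof of Proposition 6

We have $s_t=1-(1-\tau)^t\asymp\min\{\tau t,1\}$. Thus, for $T\ge2$ and $j\in\{1,2\}$,
$$\sum_{t=1}^{T-1}\varphi(s_t)^j\asymp T\min\{\tau T,1\}^{jm}.$$

For the lower bound, take $\tau=1/H$ and $\rho=c\min\{1,(H/L)^m(NL)^{-1/2}\}$. For small $c$, the right side of (15) is at most $1/2$, and $G\asymp H\rho$.

For the upper bound, train with $A_0=+1$. Deploy the sign of the sum of all observations at times $1,\dots,L-1$. Put $y=|\rho|\min\{\tau L,1\}^m\sqrt{NL}$. Hoeffding's inequality bounds the error probability by $e^{-cy^2}$. Since $\min\{\tau H,1\}\le(H/L)\min\{\tau L,1\}$, the loss is at most
$$CH(H/L)^m(NL)^{-1/2}\,ye^{-cy^2}.$$
The factor $ye^{-cy^2}$ is bounded, and the loss is also at most $H$.

Finally, the function
$$\psi(u)=2\tanh u-\tanh2u=\frac{2\tanh^3u}{1+\tanh^2u}$$
maps $[0,1]$ into itself and satisfies $\psi(u)\asymp u^3$. Its $D$-fold composition gives $m=3^D$. ∎

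### E.3 Proof of Proposition 7

Take $\rho=\pm1/2$ throughout.

(i) Let $\tau=2/H$. For $t<L$, we have $s_t\le\tau t<1/2$, so the right side of (15) is zero. For $t\ge H/2$, we have $s_t\ge1-e^{-1}>1/2$, so $G\ge cH$.

(ii) Use the same $\tau$, and let $\omega\to\infty$. For fixed $N$, the right side of (15) tends to zero. Meanwhile, $\varphi(s_t)\ge1/2$ for $t\ge H/2$.

(iii) For $s\ge0$, concavity and $\tanh(2/3)>1/2$ give $\min\{3s/2,1/2\}\le\tanh(2s)\le2s$. Take $\tau=(2/3)^{H/2}$. Then $s_t\ge1/2$ for $t\ge H/2$, so $G\ge cH$. Also $s_t\le2^t\tau$, so the right side of (15) is at most $CN4^L(2/3)^H$.

(iv) Replace $\varphi(s_t)$ in (5) by the indicator that a given Turing machine has halted by step $t$. The latent state stores the machine's configuration and $A_0$. This is a class of type (a), with the single parameter $\rho$.

If the machine halts at step $T\ge1$, the models $\rho$ and $-\rho$ have $d_T=0$ and $d_{T+1}>0$. Every window satisfying (1) therefore exceeds $T$. An algorithm computing such a window would decide the halting problem. ∎
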